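# How Much May Mechanisms Overlap? Distribution-Free Identifiability of Post-hoc Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent concepts can be recovered from the gradients of a trained encoder if they act on disjoint pixels or in orthogonal ways. Both conditions break once objects overlap. We replace them by one number, the *overlap* $\eta$, which bounds the probability that a component acts on a pixel given what all other components do there. Identifiability can be guaranteed exactly when $\eta<1/2$.

Our main theorem gives an absolute constant $\eta_0>0$ such that, for $\eta\le\eta_0$, the true concepts are the only global minimizers of a plain $\ell_1$ criterion. It holds for any number of concepts and needs no independence, sign symmetry or orthogonality. Recovery stays exact with linearly many images, under a moment condition, and with a constant share of corrupted gradients. For independently placed mechanisms, we obtain the explicit range $\eta<1-1/\sqrt2$. The main proof converts sparsity into approximate independence through a Cauchy sketch. It also yields a distribution-free global recovery theorem for $\ell_1$ dictionary learning at linear sparsity.

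## 1 Introduction

A conceptual explanation describes a model's embedding in terms of a few meaningful directions. Without labels, it can only be trusted if these directions are determined by the model and the data. Leemann et al. (2023) showed that this is possible even for dependent concepts. Their disjoint mechanism analysis (DMA) requires that no two components change the same pixel. Their version of independent mechanism analysis (IMA) requires the changes to be orthogonal in every image.

They name the central limitation themselves: real scenes meet neither requirement. In a scene with many moving, partly transparent objects, almost every pixel responds to several components. The responses are dependent, and they are not orthogonal. How much of this can concept discovery tolerate?

Perturbing the disjoint case does not answer the question. If each of $K$ mechanisms covers a fixed share of the image, a typical pixel mixes a number of components proportional to $K$. Moreover, the DMA and IMA losses already prefer wrong directions at arbitrarily small overlap (Section 4).

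Our contributions are as follows. **(1)** We introduce a measure of overlap that vanishes under DMA, and show that its identifiability threshold is exactly $1/2$. **(2)** For independently placed mechanisms with arbitrary values, we prove a sharp moment inequality. It gives dimension-free $\ell_p$ criteria all the way up to this threshold. **(3)** As our main result, we remove the independence assumption: below an absolute level of overlap, the $\ell_1$ criterion is globally exact for every distribution and every $K$. **(4)** We extend this guarantee to finite samples, corrupted gradients and nonlinear encodings.

## 2 Related Work

**Identifiability from Jacobians.** The results of Leemann et al. (2023) build on IMA (Gresele et al., 2021). Brady et al. (2023) treat disjoint mechanisms with nonlinear encodings. Overlapping supports are allowed by Zheng et al. (2022), Matthes et al. (2025) and Zheng et al. (2026), whose guarantees concern counts of non-zero Jacobian entries. Matthes et al. observe that it suffices for each mechanism to share less than half of its support, and note that their general criterion is intractable. Zheng et al. (2026) optimize an $\ell_1$ relaxation and point out that it may select a different solution than the count. We analyze an $\ell_1$ loss itself, and a mechanism may share almost all of its support.

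**Dictionary learning.** Combining an $\ell_1$ norm with a log-determinant is classical (Zibulevsky and Pearlmutter, 2001). Nguyen and Fu (2025) use a related objective for Jacobians. Local optimality of $\ell_1$ criteria is studied by Gribonval and Schnass (2010) and Wang et al. (2020). Efficient algorithms exist for independent symmetric coefficients (Spielman et al., 2012; Sun et al., 2017) and under conditions on mixed moments (Barak et al., 2015).

The closest result is due to Hu and Huang (2023). They prove global optimality under a scatteredness condition, which amounts to inequality (2) below with $p=1$, and verify it for Bernoulli–Gaussian coefficients. We establish that inequality for arbitrary values under independent masks. Our main theorem also covers distributions for which it is false.

**Tools.** Our overlap condition resembles Massart noise, and Lemma A.1 is the standard argument behind $\ell_1$ regression under such noise (cf. Diakonikolas et al., 2021). Theorem 3.2 uses the Fourier method of Haagerup (1981) and a concavity step that Havrilla and Tkocz (2021) used for symmetric variables. Cauchy sketches are a standard representation of $\ell_1$ norms (Indyk, 2006). To our knowledge, their use for proving global optimality is new.

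## 3 Analysis

We first define overlap and the criterion, then state the results in order of increasing difficulty. All proofs are in Appendix A.

### 3.1 Problem Formalization

Components $z\in\mathcal Z\subset\mathbb R^K$, $K\ge2$, have an arbitrary joint distribution and generate images $x=g(z)\in\mathbb R^L$. The Jacobian $J_g$ is assumed to be integrable. Following Leemann et al. (2023), an encoder $f$ is *faithful* if $f(g(z))=Dz$ for an unknown invertible $D$, and $J_f(g(z))$ vanishes on $\operatorname{span}(J_g(z))^\perp$. We seek $M$ with $MD=PS$, where $P$ is a permutation matrix and $S$ is invertible and diagonal.

Draw $z$ and an independent uniform pixel $\ell$. The *response* of this pixel is $s=\nabla_zg_\ell(z)\in\mathbb R^K$. Write $s_{-k}$ for $s$ without its $k$-th entry.

**Definition 3.1 (Overlap).** The mechanisms have *overlap at most $\eta$* if, for every $k$,
$$\mathbb P(s_k\ne0\mid s_{-k})\le\eta\qquad\text{almost surely on }\{s_{-k}\neq0\}.$$

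DMA is the case $\eta=0$. For another example, let $g_\ell(z)=\sum_k\psi_{k\ell}(z_k)$ render $K$ transparent objects at dependent positions $z_k$. Suppose that, given the other positions, object $k$ covers any fixed pixel with probability at most $\eta$. Then the overlap is at most $\eta$. Every object may visit every pixel, and pixels touched by only one object may be exponentially rare in $K$.

Faithfulness means $J_f=DJ_g^+$, where $^+$ denotes the pseudoinverse. Encoder gradients are therefore *dual* to the mechanisms, and under overlap they do not inherit their zeros. We instead use the *patterns* $u_1(x),\dots,u_K(x)$, defined as the columns of
$$J_f(x)^+M^{-1}=J_g(z)(MD)^{-1}.$$
This mirrors the distinction between filters and patterns of Haufe et al. (2014). Computing the patterns requires only the encoder. For $0<p\le1$, our criterion is
$$\mathcal L_p(M)=\frac1p\sum_{i=1}^K\log\mathbb E_x\|u_i(x)\|_p^p+\log|\det M|.\tag{1}$$
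We say that it *identifies the components* if its global minimizers over invertible $M$ are exactly the matrices with $MD=PS$.

| Pixel responses | Overlap | Identifying criterion |
|---|---|---|
| disjoint | $\eta=0$ | DMA (Leemann et al., 2023) |
| arbitrary | $\eta<1/2$ | $\mathcal L_p$, with $p$ depending on $\eta$ and $K$ |
| independently placed | $\eta<1-2^{p/2-1}$ | $\mathcal L_p$, for all $K$ |
| arbitrary | $\eta\le\eta_0$ | $\mathcal L_1$, for all $K$ |
| even independently placed | $\eta=1/2$ | none |

*Table 1: Overview of the guarantees.*

### 3.2 Identifiability via Limited Overlap

**Theorem 3.1 (Overlap threshold).**

*(a) Let $f$ be faithful and let the overlap be at most $\eta<1/2$. Then $\mathcal L_p$ identifies the components whenever $K^{p/2}<2(1-\eta)$.*

*(b) For every $K\ge2$, there are two generators with overlap $1/2$, the same image distribution and a common faithful encoder, whose components are not related by permutation and scaling.*

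This short argument settles when identification is possible. However, it requires $p$ of order $1/\log K$, so the criterion is close to counting exact zeros. The next two theorems remove the dependence on $K$.

### 3.3 Identifiability via Independent Placement

**Definition 3.2 (Independent placement).** The mechanisms are *independently placed at rate $\eta$* if $s$ has the law of $(b_1v_1,\dots,b_Kv_K)$. Here $v$ is an arbitrary integrable random vector, and the $b_k$ are Bernoulli$(\eta)$ variables independent of each other and of $v$.

This includes all mixtures of product distributions in which each coordinate is non-zero with probability at most $\eta$.

**Theorem 3.2 (Identifiability under independent placement).** *Let the mechanisms be independently placed at rate $\eta<1-2^{p/2-1}$. Then, for all $w\in\mathbb R^K$,*
$$\Big\|\sum_kw_ks_k\Big\|_{L^p}^2\ \ge\ \sum_kw_k^2\,\|s_k\|_{L^p}^2,\tag{2}$$
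*with strict inequality if $w$ has at least two non-zero entries. Consequently, $\mathcal L_p$ identifies the components for every faithful encoder. For any rate above $1-2^{p/2-1}$, inequality (2) can fail.*

For $p=1$, each mechanism may cover $29\%$ of the image. As $p\to0$, the admissible rate tends to $1/2$. This limit is optimal, since the generators in Theorem 3.1(b) are independently placed.

### 3.4 Identifiability under Arbitrary Dependence

Dependent components generally produce dependent supports. Inequality (2) then fails at arbitrarily small overlap (Section 4), and no argument that compares each row with its Euclidean norm can work. The conclusion nevertheless survives.

Let $\bar u_i$ and $\bar g_k$ denote $u_i$ and $\partial g/\partial z_k$, each divided by its expected $\ell_1$ norm.

**Theorem 3.3 (Distribution-free identifiability).** *There are absolute constants $\eta_0>0$ and $C$ with the following property. For every $K$, every generator and component distribution with overlap at most $\eta_0$, and every faithful encoder, $\mathcal L_1$ identifies the components. Moreover, every invertible $M$ satisfies*
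$$\min_{\pi,\sigma}\sum_{i=1}^K\mathbb E\,\|\bar u_i-\sigma_i\bar g_{\pi(i)}\|_1\ \le\ C\big(\mathcal L_1(M)-\mathcal L_1(D^{-1})\big),\tag{3}$$
*where $\pi$ ranges over permutations and $\sigma$ over sign vectors.*

The proof averages many pixel responses with Cauchy weights. Small overlap makes each coordinate of the resulting vector nearly independent of all the others. A Fisher information bound then forces any competitive unmixing matrix to be nearly orthogonal. Finally, the heavy tails rule out nearly orthogonal matrices that mix coordinates.

Inequality (3) also covers approximate faithfulness. Suppose that errors in $J_f$ change each $\mathbb E\|u_i\|_1$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$, for all $M$. A minimizer of the perturbed loss then has excess loss at most $2K\varepsilon$, so its average error per concept is at most $2C\varepsilon$.

### 3.5 Concept Discovery from Finite and Corrupted Data

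Finite data will rarely satisfy Definition 3.1 literally. It is enough that certain averages are approximately right. Let $\mu$ be a law on $\mathbb R^K$ with $0<\int|s_k|\,d\mu<\infty$, and put $N(w)=\int|\langle w,s\rangle|\,d\mu$. Call a measure $\hat\mu$ an *$\varepsilon$-proxy* of $\mu$ if, for all $w$,
$$\int|\langle w,s\rangle|\,d\hat\mu\le(1+\varepsilon)N(w),\qquad\int_A|\langle w,s\rangle|\,d\hat\mu\ge\int_A|\langle w,s\rangle|\,d\mu-\varepsilon N(w),$$
where $A$ is $\mathbb R^K$ or any of the hyperplanes $\{s_k=0\}$.

**Theorem 3.4 (Exact recovery from imperfect data).** *There are absolute constants $\varepsilon_0>0$ and $C'$ such that the following holds when $\mu$ has overlap at most $\eta_0$.*

*(a) If the rows of $J_f^+D$ over the available images, with equal weights, form an $\varepsilon_0$-proxy of $\mu$, then the empirical version of $\mathcal L_1$ identifies the components.*

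*(b) Let $f$ be faithful, let $\mu$ be the law of $s$, and suppose $\|\langle w,s\rangle\|_{L^2}\le\kappa N(w)$ for all $w$. With probability at least $0.99$, a sample of $n\ge C'(\kappa^2K+\kappa^4\log K)$ independent images gives an $(\varepsilon_0/2)$-proxy.*

Recovery thus remains exact after adding arbitrary rows, for instance from images on which the encoder is unfaithful. They need only contribute at most $\varepsilon_0N(w)/2$ in each direction $w$.

If single images satisfy the hypothesis, linear encoding is unnecessary.

**Corollary 3.5 (Nonlinear encodings).** *Let $\mathcal Z$ be open and convex. Let $f,g$ be $C^1$, let $f\circ g$ be a diffeomorphism onto its image, and let $J_f$ vanish on $\operatorname{span}(J_g)^\perp$. Suppose that for each $z$ the rows of $J_g(z)$ form an $\varepsilon_0$-proxy of some law with overlap at most $\eta_0$.*

*Then a $C^1$ diffeomorphism $m$ of the embedding space minimizes the single-image version of $\mathcal L_1$, with $M=J_m(f(x))$, at every image if and only if $m\circ f\circ g$ is a permutation followed by componentwise maps.*

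## 4 Examples

Four exact calculations delimit the results.

**The DMA and IMA losses fail at arbitrarily small overlap.** Let $g(z)=Gz$, where $G$ has $n$ rows $(1,0)$, $n$ rows $(0,1)$ and one row $(1,1)$. The overlap is $1/(n+1)$. Take $f(x)=G^+x$.

The DMA loss increases with the cosine between the absolute values of the two rows of $MJ_f$. This cosine equals $\frac{3n+2}{(n+1)(n+2)}$ at the true solution, but only $\frac1{n+1}$ at the incorrect $M=G^\top G$. The IMA loss is positive at the truth and zero at $M=(G^\top G)^{1/2}$.

**Small pairwise overlaps are insufficient.** Let $A$ be the invertible incidence matrix of a projective plane of order $q$. Any two mechanisms of $z'\mapsto Az'$ share only a fraction $1/(q+1)$ of their supports. Yet the disjoint generator $z\mapsto z$, with $z=Az'$, produces the same images. This is why Definition 3.1 conditions on all other components.

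**Scatteredness fails under dependence.** Let $e_k$ be the unit vectors. Give weight $1$ to each $e_i-e_j$ with $i\ne j$, and weight $1/\eta$ to each $\pm e_i$. The overlap is at most $\eta$, but $\mathbb E|\sum_ks_k|\le\mathbb E|s_1|/\eta$. Hence (2) fails for $p=1$ once $K>\eta^{-2}$, while Theorem 3.3 applies if $\eta\le\eta_0$.

**The $\ell_1$ criterion cannot reach $1/2$.** Let the $s_k$ be independent Bernoulli$(\eta)$ variables. Take a Hadamard matrix with rows $w_i$, where $w_1=(1,\dots,1)$. Its determinant has modulus $K^{K/2}$. We have $\mathbb E|\langle w_1,s\rangle|=K\eta$, and $\mathbb E|\langle w_i,s\rangle|\sim\sqrt{2K\eta(1-\eta)/\pi}$ for $i>1$. By (4) below, this matrix beats the truth for large $K$ whenever $\eta>2/(2+\pi)\approx0.389$.

## 5 Discussion

**Limitations.** The constant $\eta_0$ comes from a limiting argument. We do not compute it, and the value this proof provides is likely very small. The loss is non-convex, and we characterize its global minimizers without giving an efficient algorithm for finding them. Components that always act on the same pixels, such as the hue and brightness of one object, are not covered. We report no experiments.

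**Choosing a criterion.** The DMA loss is appropriate for exactly disjoint mechanisms. Under overlap, the criterion should be applied to patterns. The exponent $p=1$ suffices for small overlap, and smaller exponents extend the guarantee towards $1/2$. From there on, further assumptions are necessary.

## 6 Conclusion

**Summary.** Post-hoc concepts remain identifiable as long as each mechanism is more likely absent than present, given the others. Below an absolute level of overlap, an $\ell_1$ criterion recovers them exactly, whatever their number and dependence.

**Outlook.** Two questions remain open: the optimal value of $\eta_0$, which is at most $2/(2+\pi)$, and whether small overlap alone permits recovery in polynomial time.

## Appendix A: Proofs

### A.1 Peeling Lemma

Put $N_p(w)=\mathbb E|\langle w,s\rangle|^p$ and $N=N_1$. Faithfulness forces $J_g$ to have full column rank, so $N_p(e_k)>0$. Rescaling the components affects neither the hypotheses nor the conclusions. We therefore assume $N_p(e_k)=1$ for the exponent under consideration.

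Let $W=(MD)^{-\top}$ have rows $w_i$. The entry of $u_i$ at a random pixel is $\langle w_i,s\rangle$, so
$$\mathcal L_p(M)-\mathcal L_p(D^{-1})=\frac1p\sum_i\log N_p(w_i)-\log|\det W|.\tag{4}$$
By Hadamard's inequality, $\mathcal L_p$ identifies the components if
$$N_p(w)>\|w\|_2^p\quad\text{for all }w\text{ with at least two non-zero entries}.\tag{5}$$

**Lemma A.1 (Peeling).** *If the overlap is at most $\eta$ and $r_k=0$, then*
$$N_p(\alpha e_k+r)\ge|\alpha|^pN_p(e_k)+(1-2\eta)N_p(r).$$

**Proof.** Let $a=\langle r,s\rangle$. Subadditivity of $|\cdot|^p$ gives
$$|\alpha s_k+a|^p\ge|\alpha s_k|^p+|a|^p\big(2\cdot\mathbf 1_{s_k=0}-1\big).\tag{6}$$
The variable $a$ is a function of $s_{-k}$ and vanishes when $s_{-k}=0$. Condition on $s_{-k}$ and take expectations. $\square$

In particular, $N_p(w)\ge\|w\|_\infty^p$ when $\eta\le1/2$. We also use the following bound for $c\ge0$ and $0\le y\le x$:
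$$(x^2+cy^2)^{p/2}\le x^p+\big((1+c)^{p/2}-1\big)y^p.\tag{7}$$
It holds because the left side is convex in $y^p$, with equality at $y=0$ and $y=x$.

### A.2 Limited Overlap Ensures Identifiability (Theorem 3.1)

**Proof.** (a) Let $x\ge y>0$ be the two largest absolute entries of $w$. By Lemma A.1 and (7),
$$N_p(w)\ge x^p+(1-2\eta)y^p>x^p+(K^{p/2}-1)y^p\ge\big(x^2+(K-1)y^2\big)^{p/2}\ge\|w\|_2^p.$$
This is (5).

(b) Let $g(z)=Gz$ have the pixels
$$z_1,\ -z_1,\ z_2,\ -z_2,\ z_1+z_2,\ -z_1-z_2,\ 0,\ 0,$$
together with two pixels $z_k$ and $0$ for each $k\ge3$. The mechanisms are independently placed at rate $1/2$, with $v$ taking the values $\pm(e_1+e_2)$ and $e_k$ for $k\ge3$.

Now replace the first component by $z_1'=z_1+z_2$. The same images have independently placed mechanisms at rate $1/2$, with $\pm(e_1-e_2)$ in place of $\pm(e_1+e_2)$. The encoder $x\mapsto G^+x$ is faithful to both generators. $\square$

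### A.3 Independent Placement Ensures Identifiability (Theorem 3.2)

**Proof.** Choose $C_p$ so that $|x|^p=C_p\int_0^\infty(1-\cos tx)\,t^{-1-p}dt$, and define
$$\phi(r)=2C_p\int_0^\infty\big(1-|\cos(t/2)|^{2r}\big)t^{-1-p}dt.$$

(1) *We show that $\phi(r)\ge r^{p/2}$ for $r\ge1$.* The function $\phi$ is concave. For integers $n$ it equals $2\mathbb E|T_n|^p$, where $T_n=\mathrm{Bin}(2n,\frac12)-n$. Thus $\phi(1)=1$ and $\phi(2)=1+2^p/4\ge1+p/2$. On $[1,2]$, this gives $\phi(r)\ge1+p(r-1)/2\ge r^{p/2}$.

Next, $2\mathbb ET_n^2=n$ and $2\mathbb E|T_n|=\gamma_n\sqrt n$, where $\gamma_n=2\sqrt n\binom{2n}n4^{-n}$ is increasing and $\gamma_2>1.06$. For $n\ge2$, Hölder's inequality gives
$$\phi(n)\ge(\gamma_n\sqrt n)^{2-p}n^{p-1}\ge1.06\,n^{p/2}.$$
On $[n,n+1]$, the function $r^{p/2}$ exceeds its chord by at most $n^{p/2-2}/32\le r^{p/2}/128$. Concavity of $\phi$ now proves the claim.

(2) *We show that $\mathbb E|\sum_ka_kb_k|^p\ge\eta\|a\|_2^p$, strictly if $a$ has at least two non-zero entries.* We use induction on the number of non-zero entries. One entry gives equality. Otherwise, discard the zero entries and normalize $\|a\|_2=1$.

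Suppose first that some entry, say $a_1$, has $a_1^2\ge1/2$. By (6) and induction, the expectation is at least $\eta\big(|a_1|^p+(1-2\eta)\|a_{-1}\|_2^p\big)$. This exceeds $\eta$ by (7), because $1-2\eta>2^{p/2}-1$.

Otherwise, $r_k=1/(2a_k^2)\ge1$ for all $k$. The characteristic function $\varphi$ of $b_k$ satisfies $|\varphi(t)|^2=1-\vartheta+\vartheta\cos^2(t/2)$, where $\vartheta=4\eta(1-\eta)\le1$. The weighted AM–GM inequality and convexity give
$$1-\operatorname{Re}\prod_k\varphi(a_kt)\ge\sum_ka_k^2\big(1-|\varphi(a_kt)|^{2r_k}\big)\ge\vartheta\sum_ka_k^2\big(1-|\cos(a_kt/2)|^{2r_k}\big).$$
Integrating and using step (1), we obtain
$$\mathbb E\Big|\sum_ka_kb_k\Big|^p\ge\frac\vartheta2\sum_ka_k^2|a_k|^p\phi(r_k)\ge2^{1-p/2}\eta(1-\eta)>\eta.$$

(3) Condition on $v$, apply step (2), and use Jensen's inequality for the $\ell_{2/p}$ norm:
$$N_p(w)\ge\eta\,\mathbb E\big\|(|w_kv_k|^p)_k\big\|_{2/p}\ge\big\|(|w_k|^p)_k\big\|_{2/p}=\|w\|_2^p.$$
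Let $w$ have at least two non-zero entries. The first inequality is strict unless, almost surely, at most one $w_kv_k$ is non-zero. In that case $N_p(w)=\sum_k|w_k|^p>\|w\|_2^p$. This proves (2) and (5).

Finally, $\mathbb E|b_1-b_2|^p=2\eta(1-\eta)$ is smaller than $2^{p/2}\eta$ when $\eta>1-2^{p/2-1}$. $\square$

### A.4 The Cauchy Sketch Has Nearly Independent Coordinates

From now on $p=1$ and $0<\eta<1/2$. Let $s^j$ be independent copies of $s$, and let $c_j$ be independent standard Cauchy variables. The vector $X^{(n)}=\frac1n\sum_{j\le n}c_js^j$ has characteristic function
$$\big(\mathbb Ee^{-|\langle w,s\rangle|/n}\big)^n\longrightarrow e^{-N(w)}.$$
It therefore converges in law to a vector $X$, the *Cauchy sketch*. Each $\langle w,X\rangle$ is Cauchy with scale $N(w)$.

Let $q_0$ be the standard Cauchy density and $\rho(x)=-q_0'(x)/q_0(x)=2x/(1+x^2)$ its score. Recall that $\int\rho^2q_0=\int\rho'q_0=1/2$.

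**Lemma A.2 (Scores).** *There are random variables $\rho_k$, functions of $X$, such that*
$$\mathbb E[\rho_kF(X)]=\mathbb E[\partial_kF(X)]\tag{8}$$
*for all bounded $C^1$ functions $F$ with bounded gradient. Moreover, $\|\rho_k-\rho(X_k)\|_{L^2}\to0$ as $\eta\to0$, uniformly in $K$, $k$ and the law of $s$.*

**Proof.** (1) *Conditional characteristic functions.* Replace $s$ by $Bs/\delta$, where $B$ is an independent Bernoulli$(\delta)$ variable. This changes neither $N$ nor the law of $X$. For small $\delta$, the bound $\mathbb P(s_k\ne0\mid s_{-k})\le\eta$ then holds on $\{s_{-k}=0\}$ as well.

Let $\tilde s_k$ be a conditionally independent copy of $s_k$ given $s_{-k}$. Then
$$\mathbb E|s_k-\tilde s_k|\ge2\,\mathbb E\big[|s_k|\mathbf 1_{\tilde s_k=0}\big]\ge2(1-\eta).$$
Let $\mathcal F_n$ be generated by $(c_j,s^j_{-k})_{j\le n}$. Writing the squared modulus with conditionally independent copies gives
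$$\mathbb E\big|\mathbb E[e^{itX^{(n)}_k}\mid\mathcal F_n]\big|^2=\big(\mathbb Ee^{-|t||s_k-\tilde s_k|/n}\big)^n\longrightarrow e^{-|t|\,\mathbb E|s_k-\tilde s_k|}.$$
The vector $X^{(n)}_{-k}$ is $\mathcal F_n$-measurable. By Cauchy–Schwarz and convergence in law, every bounded continuous $H$ satisfies
$$\big|\mathbb E[e^{itX_k}H(X_{-k})]\big|\le e^{-(1-\eta)|t|}\,\|H(X_{-k})\|_{L^2}.$$
Such functions are dense in $L^2$. Hence $\Phi(t)=\mathbb E[e^{itX_k}\mid X_{-k}]$ has $L^2$ norm at most $e^{-(1-\eta)|t|}$. Its mean is $e^{-|t|}$, so
$$\mathbb E\big|\Phi(t)-e^{-|t|}\big|^2\le e^{-2(1-\eta)|t|}-e^{-2|t|}\le2\eta|t|e^{-|t|}.$$
By Fourier inversion and Minkowski's inequality, $X_k$ almost surely has a smooth conditional density $q$ given $X_{-k}$, and
$$\mathbb Eq=q_0,\qquad\mathbb E\|q-q_0\|_{C^j(\mathbb R)}^2\le C_j\eta\quad\text{for every }j.\tag{9}$$
The constants $C_j$ depend only on $j$.

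(2) *Fisher information.* Fix $x$, and put $I=[x-1,x+1]$ and $R=\|q\|_{C^2(I)}$. Non-negativity of $q$ and Taylor's formula give $h|q'(x)|\le q(x)+h^2R/2$ for $0\le h\le1$. Choosing $h=\sqrt{q(x)/R}$ yields
$$q'(x)^2/q(x)\le\tfrac94\|q\|_{C^2(I)}.\tag{10}$$
At zeros of $q$ we have $q'=0$, and we define the quotient to be zero.

The Gagliardo–Nirenberg inequality on $I$ states that $\|q\|_{C^2(I)}\lesssim\|q\|_{L^1(I)}^{3/4}\|q\|_{C^{11}(I)}^{1/4}$, with an absolute constant. Together with Hölder's inequality and (9), this gives
$$\mathbb E\big[q'(x)^2/q(x)\big]\lesssim\Big(\int_Iq_0\Big)^{3/4}\lesssim(1+|x|)^{-3/2}.\tag{11}$$

Consider any sequence of dimensions, indices and laws with $\eta\to0$. For fixed $x$, (9) shows that $q'^2/q\to q_0'^2/q_0$ in probability. By (9) and (10), these variables are bounded in $L^2$, so their means converge too. Dominated convergence with (11) gives $\mathbb E\int q'^2/q\to1/2$.

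(3) Put $\rho_k=-q'(X_k)/q(X_k)$. It is square integrable by (11). Integration by parts conditional on $X_{-k}$ proves (8); the boundary terms vanish because $q$ has an integrable Fourier transform. Taking $F=\rho(X_k)$ gives $\mathbb E[\rho_k\rho(X_k)]=1/2$. Therefore
$$\mathbb E(\rho_k-\rho(X_k))^2=\mathbb E\rho_k^2-\tfrac12\longrightarrow0.\qquad\square$$

### A.5 Mixed Rows Lose Volume

Write $\|\cdot\|_*$ for the nuclear norm and $\circ$ for the entrywise product. Suppose that an $m\times m$ matrix has entries $\Gamma_{ik}=\mathbb E[a_ib_k]$ with $\|a_i\|_{L^2}\le A$ and $\|b_k\|_{L^2}\le B$. We use the standard bounds
$$\|\Gamma\circ E\|_*\le AB\|E\|_*\quad\text{for all }E,\qquad\|\Gamma\|_*\le ABm.\tag{12}$$
For $E=xy^\top$, the first follows from $\Gamma\circ E=\mathbb E[(x\circ a)(y\circ b)^\top]$ and Cauchy–Schwarz. The singular value decomposition extends it to all $E$. The all-ones matrix gives the second.

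Define the set of *mixed rows* by
$$\mathcal M=\{w:N(w)\le1,\ \|w\|_\infty\le1/2\}.$$

**Lemma A.3 (Volume loss).** *There are absolute constants $\eta_1>0$ and $\lambda\in(0,1)$ with the following property. If the overlap is at most $\eta_1$, then every $m\times m$ submatrix $W$ of a matrix with rows $w_1,\dots,w_m\in\mathcal M$ satisfies $|\det W|\le\lambda^m$.*

**Proof.** Otherwise there is a sequence of examples with $\eta\to0$ and $|\det W|^{1/m}\ge1-o(1)$. The sizes $m$ and $K$ may vary. Below, $k$ ranges over the selected columns, and all $o(1)$ terms are uniform in $i$ and $k$.

Let $Y_i$ be $\langle w_i,X\rangle$ plus independent Cauchy noise of scale $1-N(w_i)$. Then $Y_i$ is standard Cauchy, and (8) applies conditionally on the noise.

(1) *$W$ is nearly orthogonal.* By (8),
$$\mathbb E[\rho(Y_i)\rho_k]=W_{ik}\,\mathbb E\rho'(Y_i)=W_{ik}/2.$$
Lemma A.2 and (12) give $\|W\|_*\le(1+o(1))m$. Together with the determinant bound, this shows that the singular values $\sigma_j$ of $W$ satisfy
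$$\frac1m\sum_j(\sigma_j-1-\log\sigma_j)\longrightarrow0.$$
For every $\delta>0$ there is $C_\delta$ such that $|\sigma-1|\le\delta+C_\delta(\sigma-1-\log\sigma)$ for all $\sigma>0$. The orthogonal polar factor $Q$ of $W$ therefore satisfies
$$\|W-Q\|_*=\sum_j|\sigma_j-1|=o(m).\tag{13}$$

(2) *A second test function.* Fix $\tau=1/10$ and define
$$\chi(x)=\frac1{q_0(x)}\int_x^\infty\sin(\tau t)\,q_0(t)\,dt.$$
This function is even. Since $q_0$ decreases on $[0,\infty)$, integration by parts gives $|\chi|\le2/\tau$. Also $\chi\rho-\chi'=\sin(\tau\,\cdot)$, so $\chi'$ is bounded. Put
$$\zeta_k=\chi(X_k)\rho_k-\chi'(X_k),\qquad\Gamma_{ik}=2\tau\,\mathbb E[\cos(2\tau Y_i)\chi(X_k)].$$
Applying (8) to $\chi(X_k)\sin(2\tau Y_i)$ gives
$$W_{ik}\Gamma_{ik}=\mathbb E[\sin(2\tau Y_i)\zeta_k].\tag{14}$$

By Lemma A.2, $\zeta_k=\sin(\tau X_k)+o(1)$ in $L^2$. A standard Cauchy variable $Z$ satisfies $\mathbb E\sin^2(aZ)=(1-e^{-2a})/2\le a$. Applying (12) to (14) and to the definition of $\Gamma$ thus yields
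$$\|\Gamma\circ W\|_*\le(\sqrt2\,\tau+o(1))m,\qquad\|\Gamma\circ E\|_*\le4\|E\|_*\quad\text{for all }E.\tag{15}$$

(3) *All entries of $\Gamma$ are large.* Write $w_i=\omega e_k+r$, where $\omega=W_{ik}$ and $r_k=0$. Then $N(r)\le3/2$. Lemma A.1 and the triangle inequality give
$$N(\alpha e_k+\beta r)=|\alpha|+|\beta|N(r)+O(\eta|\beta|).$$
In particular, $N(w_i)=|\omega|+N(r)+O(\eta)$. The pair $(X_k,Y_i-\omega X_k)$ therefore has characteristic function
$$\exp\big(-|\alpha|-(1-|\omega|)|\beta|+O(\eta|\beta|)\big).$$
By Lévy's continuity theorem and compactness of $[-\frac12,\frac12]$, we get $\Gamma_{ik}=\gamma(W_{ik})+o(1)$ uniformly, where
$$\gamma(\omega)=2\tau\,\mathbb E\big[\cos\big(2\tau(\omega Z+(1-|\omega|)Z')\big)\chi(Z)\big]$$
and $Z,Z'$ are independent standard Cauchy variables.

The function $\gamma$ is even and continuous. For $0<\omega\le1/2$, integration by parts in $Z$ gives
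$$\begin{aligned}\omega\gamma(\omega)&=\mathbb E\big[\sin\big(2\tau(\omega Z+(1-\omega)Z')\big)\sin(\tau Z)\big]\\&=\tfrac12e^{-2\tau(1-\omega)}\big(e^{-\tau(1-2\omega)}-e^{-\tau(1+2\omega)}\big)\ \ge\ 2\tau\omega e^{-3\tau}.\end{aligned}$$
Hence $\Gamma_{ik}\ge2\tau e^{-3\tau}-o(1)$.

(4) *Contradiction.* Since $Q$ is orthogonal, (13) and (15) imply
$$\big(2\tau e^{-3\tau}-o(1)\big)m\le\sum_{i,k}Q_{ik}^2\Gamma_{ik}\le\|\Gamma\circ Q\|_*\le\|\Gamma\circ W\|_*+4\|Q-W\|_*\le\big(\sqrt2\,\tau+o(1)\big)m.$$
This is impossible because $2e^{-0.3}>1.48>\sqrt2$. $\square$

### A.6 Small Overlap Ensures Identifiability (Theorem 3.3)

Fix $\theta\in(\sqrt\lambda,1)$, and set
$$\nu=\lambda/\theta^2<1,\qquad\eta_0=\min\{\eta_1,(1-\theta)/4\},\qquad\varepsilon_0=(1-\theta)/6.$$
We prove a statement that also covers proxies.

**Lemma A.4 (Global optimality).** *Let the overlap be at most $\eta_0$. Let $\hat N$ be a norm, put $d_k=\hat N(e_k)$, and suppose that*
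$$\theta N\le\hat N\le\theta^{-1}N,\qquad\hat N(\alpha e_k+r)\ge|\alpha|d_k+\theta N(r)\quad\text{whenever }r_k=0.\tag{16}$$
*Let $W$ be invertible with $\hat N(w_i)=1$ for all rows, and put $\Delta=-\log\big(|\det W|\prod_kd_k\big)$. Then there are a permutation $\pi$ and signs $\sigma_i$ such that*
$$\sum_i\hat N\big(w_i-\sigma_ie_{\pi(i)}/d_{\pi(i)}\big)\le C\Delta,$$
*where $C$ is an absolute constant.*

**Proof.** (1) *Splitting the rows.* We claim that every $w$ with $\hat N(w)=1$ can be written as
$$w=\pm(1-\beta)\,e_k/d_k+\beta v,\qquad\beta\in[0,1],\quad v\in\theta^{-1}\mathcal M.\tag{17}$$
If $|w_k|d_k\le1/2$ for all $k$, take $\beta=1$ and $v=w$.

Otherwise, up to sign, $w=\alpha e_k/d_k+r$ with $\alpha>1/2$ and $r_k=0$. By (16), $\alpha\le1$ and $N(r)\le(1-\alpha)/\theta$. If $\alpha=1$, take $\beta=0$. If $\alpha<1$, take
$$\beta=2(1-\alpha),\qquad v=\frac{e_k}{2d_k}+\frac r{2(1-\alpha)}.$$
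The two summands of $v$ have disjoint supports, and each has $N$-norm at most $1/(2\theta)$. Since $\|\cdot\|_\infty\le N$, we have $v\in\theta^{-1}\mathcal M$.

(2) *Expanding the determinant.* Apply (17) to each row, with parameters $k(i),\beta_i,v_i$, and expand by multilinearity. A term is indexed by the set $I$ of rows that contribute $v_i$.

The term vanishes unless the indices $k(i)$, $i\notin I$, are distinct. In that case, deleting these rows and their columns leaves an $|I|\times|I|$ submatrix of rows from $\theta^{-1}\mathcal M$. By Lemma A.3 and $d_k\le1/\theta$, the determinant of this term, multiplied by $\prod_kd_k$, has modulus at most $\nu^{|I|}$. Hence
$$e^{-\Delta}\le\sum_I\nu^{|I|}\prod_{i\in I}\beta_i\prod_{i\notin I}(1-\beta_i)=\prod_i\big(1-(1-\nu)\beta_i\big).$$
It follows that $\sum_i\beta_i\le\Delta/(1-\nu)$. By (17), row $i$ is within $\hat N$-distance $(1+\theta^{-2})\beta_i$ of $\pm e_{k(i)}/d_{k(i)}$.

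(3) *Obtaining a permutation.* Let $j$ be the number of indices that do not occur among the $k(i)$. All terms with $|I|<j$ vanish, so $e^{-\Delta}\le\nu^j$ and $j\le\Delta/(1-\nu)$. Reassigning $j$ rows turns $i\mapsto k(i)$ into a permutation. Each reassigned row contributes at most $2$ to the sum. $\square$

**Proof of Theorem 3.3.** By Lemma A.1, the norm $\hat N=N$ satisfies (16). Normalize the rows of $W$, which leaves the loss unchanged. By (4), $\Delta$ is then the excess loss, and Lemma A.4 gives (3). The excess loss is thus non-negative and vanishes only for scaled permutations. For these it does vanish, by (4). $\square$

### A.7 Imperfect Data and Nonlinear Encodings (Theorem 3.4, Corollary 3.5)

**Proof of Theorem 3.4.** (a) Put $\hat N(w)=\int|\langle w,s\rangle|\,d\hat\mu$. The proxy conditions give $(1-\varepsilon_0)N\le\hat N\le(1+\varepsilon_0)N$. For $r_k=0$, integrating (6) yields
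$$\hat N(\alpha e_k+r)\ge|\alpha|d_k+2\int_{s_k=0}|\langle r,s\rangle|\,d\hat\mu-\hat N(r)\ge|\alpha|d_k+(1-2\eta_0-3\varepsilon_0)N(r).$$
Thus (16) holds. The quantity $\Delta$ in Lemma A.4 is now the empirical excess loss, and the conclusion follows as before.

(b) Let $\varepsilon(\hat\mu)$ be the least $\varepsilon$ for which $\hat\mu$ is an $\varepsilon$-proxy. It is a supremum of affine functions of $\hat\mu$. By Jensen's inequality, it suffices to bound its mean when only one uniform pixel is kept from each image. The responses are then independent with law $\mu$.

Put $\Sigma=\mathbb Ess^\top$. If $N(w)\le1$, then $w^\top\Sigma w\le\kappa^2$. Also $\mathbb E\|\Sigma^{-1/2}s\|_2^2=K$. For each set $A$ and each $T\in(0,\infty]$, symmetrization and Rademacher contraction therefore give
$$\mathbb E\sup_{N(w)\le1}\Big|\int_A\min\{|\langle w,s\rangle|,T\}\,d(\hat\mu-\mu)\Big|\le4\kappa\sqrt{K/n}.$$

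Use $T=\infty$ for the upper proxy condition. For the $K+1$ lower conditions, use a finite $T$, which changes the population integrals by at most $\kappa^2/T$. Each truncated supremum has bounded differences $T/n$. The largest of their $K+1$ deviations above the mean therefore has expectation at most $T\sqrt{\log(K+1)/n}$. Optimizing over $T$ gives
$$\mathbb E\,\varepsilon(\hat\mu)\le8\kappa\sqrt{K/n}+2\kappa\big(\log(K+1)/n\big)^{1/4}.$$
For a sufficiently large absolute $C'$, this is at most $\varepsilon_0/200$. Markov's inequality finishes the proof. $\square$

**Proof of Corollary 3.5.** Put $h=m\circ f\circ g$. At a fixed $z$, we have $J_f=DJ_g^+$ with $D=J_{f\circ g}(z)$. By Theorem 3.4(a), the single-image loss is minimal exactly when $J_h(z)$ is a scaled permutation. The choice $m=(f\circ g)^{-1}$ attains all these minima.

If $J_h$ is a scaled permutation everywhere, continuity and connectedness make the permutation constant. Since $\mathcal Z$ is convex, each coordinate of $h$ then depends on a single component. The converse is immediate. $\square$
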